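\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MSE}{\mathrm{MSE}}

\title{Two Levels Suffice: An Elementary Proof that\\ C-Mixup Improves Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
C-Mixup augments a regression data set by interpolating examples whose labels are close. The main theorem of Yao, Wang, Zhang, Zou and Finn states that, in a single index model with measurement error, there are a feature distribution and a kernel for which C-Mixup has smaller mean square error than both vanilla mixup and mixup with feature similarity. Their argument uses Stein's identity, Bernstein bounds for sample moment matrices, and the consistency theory of kernel regression. We give a short proof that needs none of these. We let the index take only two values, so that least squares is exact in the absence of noise and the error of each method is governed by how often it mixes the two levels. Markov's and Chebyshev's inequalities then finish the proof. The estimators are unchanged, the assumptions on sparsity, curvature and noise level are dropped, and the ratio of the errors is shown to tend to zero.
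\end{abstract}

\section{Introduction}

Mixup~\cite{mixup} trains a model on convex combinations of pairs of examples. In regression, a combination of two distant examples can be misleading, so it matters which pairs are combined. C-Mixup~\cite{cmixup} favors pairs with close labels. Its main guarantee, Theorem~1 of~\cite{cmixup}, compares this rule with uniform pairing and with pairing by feature distance. In each case the index of a single index model is estimated by least squares, and the link function by kernel smoothing.

The argument in~\cite{cmixup} draws the features from a Gaussian mixture. Most of its work goes into showing that least squares finds the index despite the nonlinear link, and that the smoother is then consistent. The theorem, however, leaves the distribution to us. This suggests a question: \emph{can it be chosen so that neither estimator needs a statistical analysis?}

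It can. On two points every link function is affine, and mixing preserves affine relations. If the index takes two values that are far apart, least squares therefore returns nearly the right direction for \emph{every} pairing, and the smoother reduces to two averages. What remains is to count the pairs that join the two levels.

Our contribution is the resulting proof. Besides the continuity of least squares at a matrix of full rank, it uses only dominated convergence and first and second moments. It recovers the theorem under weaker hypotheses. A variant shows that the sampling bandwidths may be prescribed arbitrarily when an example cannot be paired with itself.

\section{Preliminaries}

We work in the setting of~\cite[Sections 3 and 4.1]{cmixup}.

\textbf{Model.} The sample $(x_i,y_i)_{i=1}^N$ is i.i.d.\ from
\[
y=g(\theta^\top z)+\epsilon,\qquad x=z+\xi\in\R^p,
\]
where the noise $(\xi,\epsilon)$ is independent of $z$ and $\E\epsilon^2<\infty$. The law of the noise is given, and we choose only the law of $z$. As in~\cite[Appendix B.1]{cmixup}, we normalize $\|\theta\|=1$. Asymptotic notation refers to $N\to\infty$. The dimension, the model and the bandwidths may depend on $N$, while the constants $\alpha$ and $c_0$ below do not.

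\textbf{Mixing rules.} Given the sample, each $i$ independently draws a partner $J(i)$, choosing $j$ with probability proportional to
\[
\omega_{ij}=
\begin{cases}
\exp(-(y_i-y_j)^2/2\sigma^2)&\text{(C-Mixup)},\\
\exp(-\|x_i-x_j\|^2/2\sigma^2)&\text{(feature similarity)},\\
1&\text{(vanilla mixup)}.
\end{cases}
\]
The choice $j=i$, which we call self-pairing, may be allowed or forbidden. With independent $\lambda_i\sim\mathrm{Beta}(\alpha,\alpha)$, we write $\tilde v_i=\lambda_iv_i+(1-\lambda_i)v_{J(i)}$ for any sequence $(v_i)$. The augmented data are $(\tilde x_i,\tilde y_i)_{i=1}^N$.

\textbf{Estimators.} Each rule gives
\[
\theta^*\in\arg\min_b\sum_{i=1}^N(\tilde y_i-b^\top\tilde x_i)^2,
\qquad
\hat g(t)=\frac{\sum_iK(\theta^{*\top}\tilde x_i,t)\,\tilde y_i}{\sum_iK(\theta^{*\top}\tilde x_i,t)}.
\]
We take the minimizer of least norm and set $0/0=0$. The error is $\MSE(\theta^*)=\E[(y-\hat g(\theta^{*\top}x))^2]$, where the expectation is over a fresh example only. We use the uniform kernel $K(u,t)=1\{|u-t|<h\}$, one of the two kernels named in~\cite{cmixup}.

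\section{A Two-Level Design}\label{sec:design}

Let the \emph{level} $S$ be uniform on $\{0,1\}$, and let $w$ be independent of $S$ and uniform on the unit sphere of $\theta^\perp$. For a scale $L>0$, to be taken large, set
\begin{equation}\label{eq:design}
\zeta=S(\theta+w),\qquad z=L\zeta,\qquad G=g(L)-g(0),\qquad h=\frac G2,\qquad \sigma^2=\frac{4L^2}{\log p}.
\end{equation}
Half of the mass lies at the apex of a cone and half on the rim of its base. Since $\theta^\top\zeta=S$, the label is $y=g(0)+GS+\epsilon$.

The labels reveal the level, but distances from a rim point do not. In units of $L$, a rim point is at distance $\sqrt2$ from the apex, and in high dimension it is at nearly the same distance from a typical rim point.

\section{Theoretical Analysis}

\subsection{C-Mixup with a Common Bandwidth}

The following result contains Theorem~1 of~\cite{cmixup} (proof: Appendix~\ref{app:one}).

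\begin{theorem}\label{thm:main}
Suppose that $p\to\infty$, $p=o(N)$, and $g(t)-g(0)\ge c_0t$ for all $t\ge0$, where $c_0>0$. There are a distribution of $z$, a uniform kernel $K$ and a sampling bandwidth $\sigma$ such that, with probability $1-o(1)$,
\begin{equation}\label{eq:main}
\MSE(\theta^*_{\text{\rm C-Mixup}})<\min\bigl(\MSE(\theta^*_{\rm feat}),\MSE(\theta^*_{\rm mixup})\bigr).
\end{equation}
In fact, the ratio of the left side to the right side tends to $0$ in probability. This holds with or without self-pairing, and also if feature similarity uses any bandwidth larger than $\sigma$.
\end{theorem}

Intuitively, a pair that crosses between the levels creates a point between them, and this point pulls the fitted value at the nearer level inward. The pulls at a given level all have the same sign, so they cannot cancel. C-Mixup makes a vanishing fraction of crossing pairs, and the other two rules make a constant fraction.

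\textbf{Relation to the original statement.} Theorem~1 of~\cite{cmixup} asserts~\eqref{eq:main} for sub-Gaussian $\epsilon$ and centered $\xi$ with covariance $\sigma_\xi^2I$. It assumes that $p=o(N)$, that $\theta$ has $s=o(\min\{p,\sigma_\xi^2\})$ nonzero entries, and that $c_0<g'<c_1$ and $c_2<g''<c_3$ for positive constants. These hypotheses imply ours: $1\le s=o(p)$ gives $p\to\infty$, and $g'>c_0$ gives the growth condition.

Discarding the other hypotheses also removes two inconsistencies. The bounds $g'<c_1$ and $g''>c_2$ cannot both hold on all of $\R$. Moreover, $s=o(\sigma_\xi^2)$ forces $\sigma_\xi\to\infty$, whereas the original argument takes $\sigma_\xi\to0$. We make no use of either conflict. Our hypotheses allow every noise level, and they hold, for example, for the strictly convex link $g(t)=t+\log(1+e^t)$. Appendix~\ref{app:more} considers links that are controlled only on a bounded interval.

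\subsection{C-Mixup with Prescribed Bandwidths}

The original statement does not specify $\sigma$. Theorem~\ref{thm:main} treats it as part of the choice of kernel and gives the same value to both similarity rules. If self-pairing is allowed, some such choice is necessary, because a very small $\sigma$ makes the two rules coincide (Appendix~\ref{app:more}). Otherwise no choice is needed (proof: Appendix~\ref{app:two}).

\begin{theorem}\label{thm:any}
Suppose that self-pairing is forbidden, $2\le p\le N$, and $g$ is as in Theorem~\ref{thm:main}. Let $\theta\ne0$ have any norm, and prescribe any bandwidths in $(0,\infty)$ for the two similarity rules. There are a distribution of $z$ and a uniform kernel $K$ such that~\eqref{eq:main} holds with probability $1-o(1)$.
\end{theorem}

\section{Related Work}

\textbf{C-Mixup.} The closest work is~\cite{cmixup}, which contains the only earlier argument for~\eqref{eq:main} that we know. We keep its plan of placing well-separated clusters along $\theta$, so that label similarity mixes within clusters while irrelevant directions mislead feature similarity. The difference lies in the passage from pairings to errors. That paper uses Stein's identity, the Sherman--Morrison formula, two Bernstein bounds, a consistency theorem for kernel regression, and Jensen's inequality. We replace these by one continuity lemma and the counting identity~\eqref{eq:B}.

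\textbf{Bias of Mixup.} Guo et al.~\cite{guo} observed that mixed labels can conflict with true ones. Chidambaram et al.~\cite{chid} and Baena et al.~\cite{baena} describe the mixup-optimal predictor as a local average of mixed labels, and the former build failure cases from a few collinear points. Carratino et al.~\cite{carr} show that vanilla mixup shrinks the data toward their mean and that, in expectation over the mixing, it has no effect on linear least squares with an intercept. Both effects have simple counterparts in our proof.

\textbf{High-Dimensional Geometry and Kernel Smoothing.} The near equality of pairwise distances in high dimension is well known; see Hall et al.~\cite{hall}. The inward pull at the two levels is the classical boundary bias of the Nadaraya--Watson estimator~\cite{fan,hastie}. No result from these papers is needed below.

\section{Conclusion}

We proved the in-distribution guarantee for C-Mixup by reducing it to a count of crossing pairs. Like the original, the result is an existence statement, and its example has noise that is small compared with the separation of the clusters. Our scale $L$ depends on $N$ and is not explicit. The proof applies even to linear $g$, so inequality~\eqref{eq:main} does not by itself measure an effect of curvature. We do not treat the separate theorems of~\cite{cmixup} on meta-learning and covariate shift.

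\appendix
\section{Detailed Proofs}

Let $n_k$ be the number of examples with $S_i=k$, so that $n_k/N\to1/2$ in probability. We say that $i$ \emph{crosses} if $S_{J(i)}\ne S_i$. We discard the null event that some $\lambda_i$ equals $1/2$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:one}

We use the design~\eqref{eq:design}, in which $G\ge c_0L$, and proceed in three steps.

\textbf{Step 1: the error is determined by two averages.} The windows $I_k=\{i:|\tilde S_i-k|<1/2\}$, $k=0,1$, partition the indices. Let $a_k$ be the average of $\tilde S_i$ over $I_k$, with $a_k=0$ if $I_k$ is empty. Put
\[
D_k=|a_k-k|,\qquad R=\tfrac12(D_0^2+D_1^2).
\]

\begin{lemma}\label{lem}
Let $\zeta$ be any random vector for which $S=\theta^\top\zeta$ is uniform on $\{0,1\}$, and let $z=L\zeta$ and $h=G/2$. Fix $N$. Almost surely on the event that $\zeta_1,\dots,\zeta_N$ span $\R^p$, we have $\MSE(\theta^*)/G^2\to R$ as $L\to\infty$, for each of the finitely many pairings $J$.
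\end{lemma}

The lemma is proved in Appendix~\ref{app:lem}. For $p\ge3$, the vector $\theta+w$ lies in any given proper subspace with probability zero. Hence the $\zeta_i$ span $\R^p$ almost surely when $n_1\ge p$, an event of probability $1-o(1)$. We can therefore fix $L=L_N$ so large that, with probability $1-o(1)$,
\begin{equation}\label{eq:good}
\max_J\bigl|\MSE(\theta^*)/G^2-R\bigr|\le\frac1N
\qquad\text{and}\qquad
\max_i\bigl(\|\xi_i\|+|\epsilon_i|\bigr)\le\frac LN .
\end{equation}
It remains to show that, in probability, $R$ tends to $0$ for C-Mixup and stays above a positive constant for the other two rules.

\textbf{Step 2: how often each rule crosses.} Let $q_i$ be the probability that $i$ crosses, given all the variables $(S_j,w_j,\xi_j,\epsilon_j)$, and let $\bar q=N^{-1}\sum_iq_i$. We may assume that $N$ is large, that $n_0,n_1\ge N/3$, and that the noise bound in~\eqref{eq:good} holds.

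For C-Mixup, labels on the same level differ by at most $2L/N$, which gives $\omega_{ij}\ge1/2$. Labels on different levels differ by at least $c_0L/2$, which gives $\omega_{ij}\le p^{-c_0^2/32}$. Thus $q_i=O(p^{-c_0^2/32})$ for all $i$, and $\bar q=o_P(1)$.

Now consider feature similarity with bandwidth $\sigma'\in[\sigma,\infty]$; the case $\sigma'=\infty$ is vanilla mixup. Put $\kappa=(L/\sigma')^2\le\frac14\log p$. If $S_i=1$, then $\frac12\|\zeta_i-\zeta_j\|^2=1-S_j\,w_i^\top w_j$. The noise changes the exponent of $\omega_{ij}$ by $O(\kappa/N)$, so, uniformly in $i$ and $j$,
\[
\omega_{ij}=(1+o(1))\,e^{-\kappa}\exp(\kappa S_j\,w_i^\top w_j).
\]
By convexity, $e^{\kappa u}\le1+p^{1/4}|u|$ for $|u|\le1$. Hence, whenever $S_i=1$,
\[
q_i\ge(1-o(1))\frac{n_0}{N(1+r_i)},
\qquad\text{where}\quad r_i=\frac{p^{1/4}}N\sum_{j=1}^N|w_i^\top w_j| .
\]
Forbidding self-pairing only increases $q_i$. Since $\E(w_i^\top w_j)^2=1/(p-1)$ for $j\ne i$, we have $\E r_i\le p^{1/4}\bigl(N^{-1}+(p-1)^{-1/2}\bigr)\to0$. Using $1/(1+r)\ge1-r$ and Markov's inequality, we obtain
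\[
\bar q\ge(1-o(1))\frac{n_0}N\Bigl(\frac{n_1}N-\frac1N\sum_ir_i\Bigr)=\frac14-o_P(1).
\]

\textbf{Step 3: from crossings to errors.} The distance from $\tilde S_i$ to the nearer level is $\min(\lambda_i,1-\lambda_i)$ if $i$ crosses, and $0$ otherwise. Within $I_k$, the differences $\tilde S_i-k$ all have the same sign. Therefore
\begin{equation}\label{eq:B}
\frac{|I_0|}ND_0+\frac{|I_1|}ND_1=B,
\qquad\text{where}\quad B=\frac1N\sum_{i=1}^N1\{i\text{ crosses}\}\min(\lambda_i,1-\lambda_i).
\end{equation}
In particular $\max(D_0,D_1)\ge B$, and so $R\ge B^2/2$.

For C-Mixup, the number $C$ of crossing indices satisfies $\E C/N=\E\bar q\to0$. Since $NB\le C$ and $|I_k|\ge n_k-C$, identity~\eqref{eq:B} gives $D_k=o_P(1)$ for both $k$. Thus $R=o_P(1)$.

For the other two rules, let $m=\E\min(\lambda_1,1-\lambda_1)>0$. Under the conditioning of Step~2, the summands in~\eqref{eq:B} are independent, lie in $[0,1]$ and have means $mq_i$. Chebyshev's inequality gives $B=m\bar q+o_P(1)\ge m/4-o_P(1)$. Thus $R\ge m^2/32-o_P(1)$. Together with~\eqref{eq:good}, this proves the theorem. \qed

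\subsection{Proof of Theorem~\ref{thm:any}}\label{app:two}

Take $z=L\zeta$ and $h=G/2$, where now $\zeta=S\theta/\|\theta\|^2+\tau w$ and $w$ is a standard Gaussian vector in $\theta^\perp$, independent of $S$. The $\zeta_i$ span $\R^p$ almost surely when $n_1\ge1$. Let $J_0(i)$ be the almost surely unique $j\ne i$ that minimizes $\|w_i-w_j\|$. Choose $\tau$ so large that, with probability at least $1-1/N$, the unique nearest neighbor of every $\zeta_i$ is $\zeta_{J_0(i)}$.

Now let $L\to\infty$ with $N$ and the sampling bandwidths fixed. Then $\|x_i-x_j\|/L\to\|\zeta_i-\zeta_j\|$ and $(y_i-y_j)/G\to S_i-S_j$. On the event above, the pairing by feature similarity therefore concentrates on $J_0$. If $n_0,n_1\ge2$, the C-Mixup pairing concentrates on maps without crossings. Using also Lemma~\ref{lem}, we can fix $L$ so that, with probability $1-o(1)$, the first bound in~\eqref{eq:good} holds, C-Mixup has $R=0$, and feature similarity has $J=J_0$.

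Both $J_0$ and the vanilla pairing are independent of $(S_i,\lambda_i)_{i\le N}$ and have no fixed points. Condition on either of them. Each summand in~\eqref{eq:B} then has mean $m/2$. Two summands are independent unless they have the same unordered pair $\{i,J(i)\}$, so each is correlated with at most one other. By Chebyshev's inequality $B=m/2+o_P(1)$, and hence $R\ge m^2/8-o_P(1)$. \qed

\subsection{Proof of Lemma~\ref{lem}}\label{app:lem}

Fix $J$. Let $Z$ have rows $\zeta_i^\top$, and let $A$ be the $N\times N$ matrix of the map $v\mapsto\tilde v$. Its determinant is a polynomial in $\lambda$ that equals $1$ at $\lambda=(1,\dots,1)$, so it is nonzero almost surely. Thus $AZ$ has full column rank.

As $L\to\infty$, also $G\to\infty$. The augmented feature matrix and label vector satisfy $\tilde X/L\to AZ$ and $\tilde Y/G\to AZ\theta$. The least squares map $(X,Y)\mapsto(X^\top X)^{-1}X^\top Y$ is continuous at full column rank, so $(L/G)\theta^*\to\theta$.

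Consequently $\theta^{*\top}\tilde x_i/G\to\tilde S_i$, and $\theta^{*\top}x/G\to S$ for a fresh example of level $S$. Since $|\tilde S_i-S|\ne1/2$, the kernel eventually selects exactly the indices in $I_S$. Hence $(y-\hat g(\theta^{*\top}x))/G\to S-a_S$. For $G\ge1$, this quotient is bounded in absolute value by $2+2|g(0)|+|\epsilon|+\max_i|\epsilon_i|$, because $|\hat g|\le\max_i|y_i|$. Dominated convergence over the fresh example gives $\MSE(\theta^*)/G^2\to\E(S-a_S)^2=R$. \qed

\section{Additional Analysis of the Hypotheses}\label{app:more}

Neither remark below is used in the proofs above.

\textbf{Self-pairing with a very small bandwidth.} Suppose that self-pairing is allowed and that $\epsilon$ and the coordinates of $\xi$ are Gaussian with variance at least $1$. A Gaussian variable $U$ with variance at least $1$ has density at most $(2\pi)^{-1/2}$, so $\E e^{-U^2/2\sigma^2}\le\sigma$. Conditioning on the $z_i$ gives $\E\omega_{ij}\le\sigma$ for $j\ne i$ under both similarity rules, while $\omega_{ii}=1$. For $\sigma=N^{-3}$, both rules thus return the unmixed sample with probability at least $1-2/N$. Their errors are then equal, whatever the law of $z$ and the kernel $K$. So with self-pairing, \eqref{eq:main} cannot hold for every prescribed $\sigma$.

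\textbf{Links controlled on a bounded interval.} Suppose that $g'>c_0$ is known only on $[t_0,t_0+L]$, so that $L$ cannot grow. The conclusion of Theorem~\ref{thm:main} still holds if the noise may be taken small, as the measurement error is in the argument of~\cite{cmixup}. Precisely, let the noise be $(\eta\xi,\eta\epsilon)$ with $\eta=\eta_N>0$ at our disposal.

Fix a unit vector $v\perp\theta$, draw $w$ from the unit sphere of $\{\theta,v\}^\perp$, and set $z=t_0\theta+v+LS(\theta+w)$ and $G=g(t_0+L)-g(t_0)$. Keep $h$ and $\sigma$ as in~\eqref{eq:design}. Then $g(\theta^\top z)=\beta^\top z$ for
\[
\beta=(G/L)\,\theta+\bigl(g(t_0)-Gt_0/L\bigr)v .
\]
For $p\ge4$, the $z_i$ span $\R^p$ almost surely when $n_0\ge1$ and $n_1\ge p-1$. Letting $\eta\to0$ in place of $L\to\infty$ in Appendix~\ref{app:lem} gives $\theta^*\to\beta$ and $\MSE(\theta^*)/G^2\to R$. An empty window now has $a_k=-g(t_0)/G$, which does not affect~\eqref{eq:B}. Hence~\eqref{eq:good} holds for small enough $\eta_N$, and Steps~2 and~3 apply with $p-2$ in place of $p-1$.

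\end{document}
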